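# The Optimal Size of Persistent Reductions in Ultra-High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistent reduction discards features from an $\ell_1$-regularized problem before the loss function is known, without changing any optimal solution. We determine how many of $p$ Gaussian features in $\mathbb R^n$ such a reduction has to keep. For an arbitrary class of convex losses, the optimal size is governed by the metric entropy of the ridge paths of the class, with upper and lower bounds that match up to constants in the exponent and a power of $n$. For the class of all convex M-estimators the answer is $\exp(\Theta((\log p)^{1/3}(\log n)^{2/3}))$, and isotonic regression of each feature on the response attains it. These guarantees hold for each loss with high probability, when the response is independent of the design. For smooth M-estimators, the same size suffices for all losses simultaneously, also in the linear model. In that model, $p^{o(1)}$ features contain the supports of all convex M-estimators at all regularization levels, as soon as $\log p\ge n^{1/3+\varepsilon}$ and the signal-to-noise ratio is bounded.

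## 1 Introduction

**The Problem Statement.** Given $X=[x_1\cdots x_p]\in\mathbb R^{n\times p}$, a loss $f$ and $\eta>0$, consider

$$\min_\beta\ f(X\beta)+\eta\|\beta\|_1. \tag{1.1}$$

Let $S(f,\eta)\subseteq[p]$ be the union of the supports of all minimizers. Jalali [Jal20] introduced *persistent reductions*: sets $\mathcal I\subseteq[p]$, computed from the data alone, that contain $S(f,\eta)$ throughout a class of problems. His set indexes the extreme rays of a cone built from $X$ and the response $y$. He asked whether such sets are small enough to be useful and how large the class can be. The ultra-high dimensional regime, where $\log p$ is a power of $n$, was a main intended application.

The size estimate quoted in [Jal20] concerns fixed $n$, and it does not carry over to this regime. For the lasso, the cone of [Jal20, Theorem 1] is generated by the vectors $\pm\hat x_j-\hat y$, where hats denote normalization. Suppose $y$ is fixed, the columns are Gaussian and $\log p\le n/50$. With high probability, all inner products between distinct vectors among $\hat y,\hat x_1,\dots,\hat x_p$ are below $1/3$ in magnitude. Then $\hat y\pm\hat x_j$ exposes the ray of $\pm\hat x_j-\hat y$, so no feature is discarded. We therefore ask for the size of the *best possible* reduction.

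**The Guarantee.** For random data there are two ways to order the quantifiers.

- A random set $\mathcal I$ is *individually persistent* for a class if each pair $(f,\eta)$ in the class satisfies $S(f,\eta)\subseteq\mathcal I$ with high probability.
- It is *simultaneously persistent* if, with high probability, the inclusion holds for all pairs at once. This is the counterpart of the notion in [Jal20].

In both cases $\mathcal I$ is computed without knowing $(f,\eta)$, and the reduced problem has exactly the same solutions as (1.1). Our lower bounds hold for the weaker notion, and hence for both.

**A Special Case of the Main Theorem.** Define

$$\mathcal M=\{u\in\mathbb R^n:\ u_i\le u_l\text{ whenever }y_i\le y_l\},\qquad \operatorname{iso}(x)=\max_{t\in\mathcal M,\ \|t\|=1}|\langle x,t\rangle|,$$

and put

$$a=\sqrt{2\log(p/n^2)},\qquad \Lambda=(\log p)^{1/3}(\log n)^{2/3},\qquad \mathcal I_A=\{j:\ \operatorname{iso}(x_j)\ge a-A\Lambda/a\}.$$

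**Theorem 1 (Main result; simplified).** *There are absolute constants $A,C,c>0$ with the following property. Let $n\ge C$ and $n^C\le p\le e^n$. Let $y\in\mathbb R^n$ be fixed with distinct entries, and let $X$ have independent $N(0,1)$ entries. Consider all $\eta>0$ and all losses $f(u)=\sum_i\rho(y_i-u_i)$ with $\rho$ convex and $\rho\ge\rho(0)=0$.*

1. *We have $\mathbb E|\mathcal I_A|\le e^{C\Lambda}$, and each pair satisfies $S(f,\eta)\subseteq\mathcal I_A$ with probability at least $1-Ce^{-\Lambda}$.*
2. *If a random set $\mathcal I$ satisfies $\mathbb P(S(f,\eta)\subseteq\mathcal I)\ge1/2$ for each pair, then $\mathbb E|\mathcal I|\ge e^{c\Lambda}$.*

The class includes least squares, least absolute deviations, quantile, Huber and $\ell_q^q$ regression. There is no smoothness condition, growth condition or restriction on $\eta$.

**A Persistent Reduction.** The score $\operatorname{iso}(x)$ is the larger of the norms of the projections of $x$ and $-x$ onto $\mathcal M$. This gives the following procedure.

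> **Algorithm 1: Reduction via isotonic regression.**
> 1. Sort the observations by $y$.
> 2. For each $j$, compute the isotonic regressions of $x_j$ and $-x_j$. Keep $j$ if either fit has norm at least $a-A\Lambda/a$.
> 3. Once $(f,\eta)$ is given, solve (1.1) on the retained columns.

Step 2 takes $O(n)$ operations per feature by pooling adjacent violators, and needs only one pass over the features.

**Main Contributions.** (i) Theorem 2 determines the optimal size of an individually persistent reduction for every class of convex losses. (ii) Theorem 3 evaluates this size for M-estimators and implies Theorem 1. It also shows that Algorithm 1 is simultaneously persistent, with a size of optimal order in the exponent, for smooth M-estimators. (iii) Theorem 4 gives simultaneous guarantees in the linear model with an arbitrary coefficient vector. It covers all convex M-estimators and a family of non-convex ones.

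**Practicality and Applicability.** The guarantee of [Jal20] is deterministic. Ours are probabilistic and assume a Gaussian design, and the constants have not been optimized. For simultaneous persistence over *non-smooth* losses, our bound is $p^{o(1)}$ in the range stated in the abstract, but we do not prove that it is optimal.

## 2 The Main Results

Section 2.1 collects notation and three lemmas. Section 2.2 gives the main theorem, whose ingredients are proved in Section 3. Sections 2.3 and 2.4 state the results for M-estimators, which are proved in Section 4.

### 2.1 Preliminaries

**Setup 1.** Throughout, $n$ exceeds an absolute constant, $n^4\le p\le e^n$, and the columns of $X$ are independent $N(0,I_n)$ vectors. A *loss* is a proper, lower semicontinuous, convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is bounded below.

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $X_{-j}$ for the columns other than $x_j$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We will often use

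$$pe^{-a^2/2}=n^2,\qquad \log p\le a^2\le2\log p,\qquad \log n\le\Lambda\le\log p,\qquad a\log n\asymp\Lambda^{3/2}. \tag{2.1}$$

Events below that quantify over losses are projections of Borel sets, and so are measurable for the completed probability measure.

**Entropy and Width.** For $V\subseteq\mathbb R^n$, let $H(V,\delta)$ be the logarithm of the least number of closed $\delta$-balls, centered in $V$, that cover $V$. Let $w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g\sim N(0,I_n)$. If $H(V,s)\le N/s$ for all $s>0$, then Dudley's entropy integral [BLM13, Chapter 13] gives

$$w(V')\le C\sqrt{N\operatorname{diam}V'}\qquad\text{for all nonempty }V'\subseteq V. \tag{2.2}$$

**Optimality Conditions.** Define

$$Q=\{v:\ \|X^Tv\|_\infty\le a\},\qquad Q_j=\{v:\ |\langle x_i,v\rangle|\le a\ \text{ for all }i\ne j\}.$$

The dual objective of a pair $(f,\eta)$ is

$$D(v)=\inf_u\Big\{\frac a\eta f(u)+\langle v,u\rangle\Big\}=-\frac a\eta f^\star\Big(-\frac\eta a v\Big).$$

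It is concave, upper semicontinuous and finite at $0$. Almost surely $X$ has rank $n$. In that case $\max_{v\in Q}\langle v,u\rangle=\min\{a\|\beta\|_1:X\beta=u\}$ is finite for all $u$, and Fenchel duality [Roc70, Theorem 31.1] gives

$$\min_\beta\Big\{\frac a\eta f(X\beta)+a\|\beta\|_1\Big\}=\max_{v\in Q}D(v). \tag{2.3}$$

**Lemma 1.** *If $j\in S(f,\eta)$, then every maximizer $v$ of $D$ over $Q_j$ satisfies $|\langle x_j,v\rangle|\ge a$. In particular, if $D$ has a global maximizer $v$ with $\|X^Tv\|_\infty<a$, then $S(f,\eta)=\emptyset$.*

*Proof.* If $|\langle x_j,v\rangle|<a$, then $v\in Q$, so $v$ is optimal in (2.3). For any minimizer $\beta$, the definition of $D$ then gives $a\|\beta\|_1\le\langle v,X\beta\rangle$. This forces $\beta_j=0$. ∎

**The Dual Polytopes.** Call a closed convex set *admissible* if it is contained in $B$ and contains both $n^{-1}B$ and the vectors $\pm\mathbf 1/(2\sqrt n)$. Let $\mathcal E$ be the following event: for all $j$, we have $\|x_j\|\le4\sqrt n$, and $Q_j$ is admissible and lies in the open unit ball.

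**Lemma 2.** $\mathbb P(\mathcal E)\ge1-3/p$.

*Proof.* The norm bounds fail with probability at most $pe^{-9n/2}$, and they imply $n^{-1}B\subseteq Q$. The inclusion $\pm\mathbf 1/(2\sqrt n)\in Q$ fails with probability at most $2pe^{-2a^2}\le2/p$.

Take an $n^{-2}$-net of the unit sphere with at most $(3n^2)^n$ points. Since $a\le\sqrt{2n}$, each net point $t$ satisfies

$$\mathbb P\big(|\langle x_1,t\rangle|>a+4n^{-3/2}\big)\ge ce^{-a^2/2}/\sqrt n=cn^{3/2}/p.$$

Split the columns into two halves. Except with probability $2(3n^2)^ne^{-cn^{3/2}}\le e^{-2n}$, each half contains such a column for each net point. Together with the norm bounds, this shows that every unit vector violates two of the constraints defining $Q$. Hence no $Q_j$ contains a unit vector. Adding the failure probabilities proves the lemma. ∎

**Lemma 3.** *Let $t$ be a unit vector, and let $V\subseteq B$ be a nonempty set within distance $\delta$ of the line $\mathbb Rt$. Put $\Gamma=2a\,w(V)+2a^2\delta^2$. For $g\sim N(0,I_n)$ and all $h\in\mathbb R$,*

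$$\mathbb P\Big(\sup_{v\in V}|\langle g,v\rangle|\ge a-h\Big)\le4e^{-a^2/2+ah+\Gamma}, \tag{2.4}$$

$$\mathbb P\Big(\sup_{v\in V}|\langle g,v\rangle|\ge a,\ \ |\langle g,t\rangle|\le a-h\Big)\le4e^{-a^2/2-ah+\Gamma}. \tag{2.5}$$

*Proof.* Let $\zeta=\langle g,t\rangle$ and $W=\sup_{v\in V}\langle g-\zeta t,v\rangle$. These variables are independent, and $\sup_{v\in V}\langle g,v\rangle\le|\zeta|+W$. The function $W$ is $\delta$-Lipschitz in $g$, and $\mathbb EW\le w(V)$ by Jensen's inequality. Gaussian concentration [BLM13, Theorem 5.5] gives $\mathbb Ee^{\lambda W}\le e^\Gamma$ for $\lambda\in\{a,2a\}$. Also $\mathbb Ee^{a|\zeta|}\le2e^{a^2/2}$.

By symmetry, we may replace $|\langle g,v\rangle|$ by $\langle g,v\rangle$ at the cost of a factor $2$. The first event then implies $|\zeta|+W\ge a-h$. The second implies $|\zeta|+W\ge a$ and $W\ge h$, hence $|\zeta|+2W\ge a+h$. Multiply by $a$, exponentiate and apply Markov's inequality. ∎

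### 2.2 The Complexity of a Class and The Main Theorem

**On the Loss.** For $\lambda>0$, let $u_\lambda$ be the unique minimizer of $f(u)+\frac\lambda2\|u\|^2$. This problem does not involve $X$. The set of *ridge directions* of $f$ is

$$T(f)=\{u_\lambda/\|u_\lambda\|:\ \lambda>0,\ u_\lambda\ne0\}.$$

For a class $\mathfrak F$ of losses, let $T(\mathfrak F)$ be the union of the sets $\pm T(f)$ over $f\in\mathfrak F$. We assume it is nonempty, and define

$$k(\mathfrak F)=\log n+\inf_{\delta>0}\big\{H(T(\mathfrak F),\delta)+\delta^2\log p\big\}.$$

For any $k\ge k(\mathfrak F)$, the set $T(\mathfrak F)$ has a $\sqrt{k/\log p}$-net $T_0\subseteq T(\mathfrak F)$ with at most $e^k$ points. Our reduction is

$$\mathcal I=\Big\{j:\ \max_{t\in T_0}|\langle x_j,t\rangle|\ge a-33k/a\Big\}. \tag{2.6}$$

**Theorem 2 (Main Theorem).** *Let $\mathfrak F$ be any class of losses that does not depend on $X$.*

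1. *For $k\ge k(\mathfrak F)$, the set (2.6) satisfies $\mathbb E|\mathcal I|\le e^{37k}$. For every $f\in\mathfrak F$ and $\eta>0$,*
$$\mathbb P\big(S(f,\eta)\subseteq\mathcal I\big)\ge1-6e^{-k}-3/p.$$
2. *Let $\mathcal I$ be any random set that, for every $f\in\mathfrak F$ and $\eta>0$, contains the support of some minimizer of (1.1) with probability at least $1/2$. Then*
$$\mathbb E|\mathcal I|\ge n^{-3}e^{k(\mathfrak F)/16}.$$

*Proof.* (1) Put $h=33k/a$. Applying (2.4) to each single point of $T_0$ gives $\mathbb E|\mathcal I|\le4n^2e^{34k}\le e^{37k}$.

Fix $(f,\eta)$ and put $b=a+3k/a$. Let $\bar v$ be the least-norm maximizer of $D$ over $(a/b)B$. This vector is deterministic, so

$$\mathbb P\big(\|X^T\bar v\|_\infty\ge a\big)\le2pe^{-b^2/2}\le2e^{-k}. \tag{2.7}$$

If $\bar v$ is a global maximizer of $D$, Lemma 1 finishes the proof. Suppose it is not.

Fix $j$ and condition on a value of $X_{-j}$ for which $\bar v\in Q_j\subseteq B$. Let $v$ be the least-norm maximizer of $D$ over $Q_j$. By Proposition 5, $v$ is within $\sqrt{6k}/a$ of a ridge direction of $f$. That direction is within $\sqrt{2k}/a$ of some $t\in T_0$. Thus $\|v-t\|^2\le15k/a^2$.

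If $j\in S(f,\eta)\setminus\mathcal I$, then $|\langle x_j,v\rangle|\ge a$ by Lemma 1, while $|\langle x_j,t\rangle|<a-h$. By (2.5) with $V=\{v\}$, this has conditional probability at most $4e^{-a^2/2-3k}$. The sum over $j$ is at most $4e^{-k}$. Adding (2.7) and $\mathbb P(\mathcal E^c)$ proves the claim.

(2) Put $k_0=k(\mathfrak F)-\log n>0$ and $\delta^2=k_0/(2\log p)$. Then $H(T(\mathfrak F),\delta)\ge k_0/2$. Choose a maximal family of ridge directions $t_1,\dots,t_M$ with $\|t_l\pm t_{l'}\|>\delta$ for both signs and all $l\ne l'$. The points $\pm t_l$ form a $\delta$-net, so $2M\ge e^{k_0/2}$.

Each $t_l$ equals $u/\|u\|$, where $-\lambda u\in\partial f_l(u)$ for some $f_l\in\mathfrak F$ and $\lambda>0$. Take $\tau_l=\|u\|$ and $\eta_l=a\lambda\|u\|$ in Proposition 6. Since $a^2\delta^2/8\ge k_0/16$, we obtain

$$\mathbb E|\mathcal I|\ge\frac{e^{k_0/16}}{256n^2}\ge n^{-3}e^{k(\mathfrak F)/16}.\qquad∎$$

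Thus the optimal size is $\exp(\Theta(k(\mathfrak F)))$ whenever $k(\mathfrak F)\ge96\log n$, and is at most polynomial in $n$ otherwise. For example, the only ridge direction of the squared loss is $y/\|y\|$. In that case (2.6) is marginal correlation screening, and it preserves the exact lasso solution with $n^{O(1)}$ features.

### 2.3 A Special Case: M-Estimators

Call $f$ *order-preserving* if $T(f)\subseteq\mathcal M$. Call $f$ *symmetric* if $f(u)=\phi(y-u)$, where $\phi$ is a permutation-invariant loss with $\phi\ge\phi(0)=0$. All losses in Theorem 1 are symmetric, as are all permutation-invariant norms of the residual.

For $\kappa\ge1$, call a pair $(f,\eta)$ *$\kappa$-smooth* if $f$ is symmetric, $\nabla\phi$ is $1$-Lipschitz, and $\eta\ge a\|y\|/\kappa$. For comparison, the lasso path starts at $\eta=\|X^Ty\|_\infty$, which is of order $a\|y\|$ for fixed $y$. No lower bound on curvature is required, so every Huber loss qualifies.

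**Lemma 4.** *Symmetric losses are order-preserving. So is every finite loss $\sum_i\ell(y_i,u_i)$ for which $\ell(s',\cdot)-\ell(s,\cdot)$ is nonincreasing whenever $s'\ge s$. This includes the logistic, hinge and Poisson losses.*

*Proof.* Suppose $u=u_\lambda$ has $u_i>u_l$ while $y_i\le y_l$. In the symmetric case, replace these two entries by their average. The new residual is a convex combination of the old residual and its image under the transposition of $i$ and $l$. Hence the loss does not increase, while $\|u\|$ decreases. In the second case, swap the two entries. The loss does not increase and $\|u\|$ is unchanged. Both cases contradict the uniqueness of the minimizer $u_\lambda$. ∎

**Theorem 3.** *Fix $y\in\mathbb R^n$.*

1. *For $A\ge0$, we have $\mathbb E|\mathcal I_A|\le e^{(A+C)\Lambda}$.*
2. *If $A\ge C$, then each order-preserving $f$ and each $\eta>0$ satisfy $S(f,\eta)\subseteq\mathcal I_A$ with probability at least $1-Ce^{-\Lambda}$.*
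3. *If $A\ge C\kappa^{1/4}$, then with probability at least $1-Ce^{-\Lambda}$ we have $S(f,\eta)\subseteq\mathcal I_A$ for all $\kappa$-smooth pairs simultaneously.*
4. *Suppose $y$ has distinct entries. If $\mathbb P(S(f,\eta)\subseteq\mathcal I)\ge1/2$ for each pair in Theorem 1, then $\mathbb E|\mathcal I|\ge n^{-3}e^{c\Lambda}$. When $y_i=i^{-1/2}$, it suffices to assume this for the $4$-smooth pairs among them.*

Parts 1, 2 and 4 imply Theorem 1, because $3\log n\le c\Lambda/2$ once $p\ge n^C$.

### 2.4 Responses that Depend on the Design

**Setup 2.** Let $y=X\beta^0+\sigma\xi$, where $\beta^0\in\mathbb R^p$ is arbitrary, $\sigma>0$, and $\xi\sim N(0,I_n)$ is independent of $X$. Put $R=(1+\|\beta^0\|^2/\sigma^2)^{1/2}$.

Let $\mathcal U_\kappa$ be the union of $S(f,\eta)$ over all $\kappa$-smooth pairs. Let $\mathcal U_\infty$ be the union over all symmetric losses and all $\eta>0$. These are the smallest sets that are persistent for the two classes in the deterministic sense of [Jal20].

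**Theorem 4.** *Under Setup 2, the following hold.*

1. $\mathbb E|\mathcal U_\kappa|\le n^2R^2+\exp(C\kappa^{1/3}\Lambda)$.
2. *Put $N=\exp\big(C(Rn)^{1/4}\Lambda^{3/4}\big)$. There is a set $\mathcal I$, computed from $(X,y,\sigma,R)$, such that*
$$\mathbb P(\mathcal U_\infty\subseteq\mathcal I)\ge1-4/p,\qquad \mathbb E|\mathcal I|\le n^2R^2+N.$$
*Given a list of vectors depending only on $(n,p,R)$, it is obtained from the least-norm solutions of at most $pN$ linear programs of size polynomial in $p$.*

Two remarks follow.

- If $R$ is bounded and $\log p\gg(n\log^2n)^{1/3}$, then the size bound in part 2 is $p^{o(1)}$.
- The set $\mathcal U_\infty$ also covers non-convex losses. Write
$$K(r)=\operatorname{conv}\big(\{0\}\cup\{\text{coordinate permutations of }r\}\big).$$
Let $\phi$ be any function with $\phi\le\phi(r)$ on $K(r)$ for all $r$. Any nondecreasing, possibly discontinuous, function of several symmetric losses is of this type. A global minimizer of $\phi(y-X\beta)+\eta\|\beta\|_1$, with finite value and residual $r$, also minimizes $\|\beta\|_1$ subject to $y-X\beta\in K(r)$. The indicator of $K(r)$ defines a symmetric loss, so the support lies in $\mathcal U_\infty$.

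## 3 The Three Main Ingredients

The first proposition confines dual solutions to a small cap around a ridge direction. The curvature of the ball takes the place of any curvature assumption on the loss.

**Proposition 5.** *Let $b>a$, and let $\bar v$ maximize $D$ over $(a/b)B$. Suppose $\bar v$ is not a global maximizer of $D$. Then $t=(b/a)\bar v$ belongs to $T(f)$, and every $v\in B$ with $D(v)\ge D(\bar v)$ satisfies*

$$\|v-t\|^2\le2(b-a)/a.$$

*Proof.* Since $D(0)$ is finite, the subdifferential sum rule gives a supergradient $u$ of $D$ at $\bar v$ that lies in the normal cone of $(a/b)B$. It is nonzero because $\bar v$ is not a global maximizer. Hence $\|\bar v\|=a/b$ and $u=\mu\bar v$ for some $\mu>0$.

By conjugacy, $-(\eta/a)\bar v\in\partial f(u)$. Thus $u=u_\lambda$ with $\lambda=\eta/(a\mu)$, and $t\in T(f)$. Finally, $D(v)\ge D(\bar v)$ implies $\langle u,v-\bar v\rangle\ge0$, that is, $\langle t,v\rangle\ge a/b$. Therefore $\|v-t\|^2\le2-2a/b\le2(b-a)/a$. ∎

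The second proposition shows that well-separated directions require different features.

**Proposition 6.** *For $l\in[M]$, let $f_l$ be a loss, let $\eta_l,\tau_l>0$, and let $t_l$ be a unit vector with*

$$-(\eta_l/a)\,t_l\in\partial f_l(\tau_lt_l).$$

*Assume these are deterministic, and that $\|t_l\pm t_{l'}\|\ge\delta$ for both signs and all $l\ne l'$. Suppose that, for each $l$, the set $\mathcal I$ contains the support of some minimizer for $(f_l,\eta_l)$ with probability at least $1/2$. Then*

$$\mathbb E|\mathcal I|\ge\frac{\min\{M,\ e^{a^2\delta^2/8}\}}{128n^2}.$$

*Proof.* Say that $j$ *serves* $l$ if $|\langle x_j,t_l\rangle|>a$. Fix $l$, write $F=(a/\eta_l)f_l$ and $u=\tau_lt_l$, and let $\beta$ be a minimizer. On $\mathcal E$, the compact set $Q$ lies in the open unit ball, so

$$F(X\beta)+a\|\beta\|_1\le F(u)+\max_{v\in Q}\langle v,u\rangle<F(u)+\tau_l.$$

The subgradient inequality gives $F(X\beta)\ge F(u)+\tau_l-\langle t_l,X\beta\rangle$. Hence $\langle t_l,X\beta\rangle>a\|\beta\|_1$, and some feature in the support of $\beta$ serves $l$.

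A feature serving both $l$ and $l'$ satisfies $|\langle x_j,t_l\pm t_{l'}\rangle|>2a$ for one of the signs. Since $\|t_l\pm t_{l'}\|^2\le4-\delta^2$, such a feature exists with probability at most

$$4p\exp\Big(-\frac{2a^2}{4-\delta^2}\Big)\le4n^2e^{-a^2\delta^2/8}.$$

Keep only $M'=\min\{M,\lceil e^{a^2\delta^2/8}/(32n^2)\rceil\}$ of the indices. For each of them, with probability at least $1/2-1/8-3/p\ge1/4$, the set $\mathcal I$ contains a feature that serves this index and no other kept index. Thus $\mathbb E|\mathcal I|\ge M'/4$. ∎

The third proposition discretizes the symmetric losses. It is deterministic, and the partition does not depend on the design.

**Proposition 7.** *For $0<\epsilon\le1/2$, the ball $B$ has a partition into at most $\exp(C\epsilon^{-1/2}\log n)$ cells with the following property. If $v,v'$ lie in one cell and $P$ is admissible, then every point of $P\cap K(v)$ is within $4\epsilon$ of $P\cap K(v')$.*

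*Proof.* Write $v=v^c+v^\circ$, where $v^c$ is a constant vector and the entries of $v^\circ$ sum to zero. Let $F_v:[0,n]\to\mathbb R$ linearly interpolate the sums of the $i$ largest entries of $v^\circ$, for $i=0,\dots,n$. This function is concave and vanishes at both endpoints. If $v^\circ\ne0$, it is positive between them.

Put $\gamma=\epsilon/(2n)$. We construct cells within which $\|v^c-v'^c\|\le\gamma$ and one of the following holds:

- (a) $\|v^\circ\|\le\gamma$ and $\|v'^\circ\|\le\gamma$;
- (b) $|\log F_v-\log F_{v'}|\le\epsilon$ on $[1,n-1]$.

The condition on $v^c$ needs $O(1/\gamma)$ classes. It remains to arrange (b) among vectors with $\|v^\circ\|>\gamma$. We treat $[1,n/2]$; the other half is handled by reflection.

Cover $[1,n/2]$ by $O(\log n)$ intervals $[s,2s]$, with $s=n/4,n/8,\dots$. The function $\tau\mapsto F_v(s\tau)/F_v(s)$ is concave and nonnegative on $[0,4]$, and equals $1$ at $\tau=1$. On $[1,2]$ it is therefore $1$-Lipschitz, with values in $[2/3,2]$.

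By Bronshtein's theorem [Bro76], the concave $1$-Lipschitz functions from $[1,2]$ to $[2/3,2]$ have $\epsilon$-entropy at most $C\epsilon^{-1/2}$ in the uniform norm. So they split into $\exp(C\epsilon^{-1/2})$ classes within which logarithms differ by at most $\epsilon/2$.

For each $s$, record this class and the integer $\lfloor2\epsilon^{-1}\log F_v(s)\rfloor$. Vectors with the same record satisfy (b) on $[1,n/2]$. To count the records, note that $\max F_v=\|v^\circ\|_1/2$, so $\gamma/8\le F_v(n/4)\le\sqrt n$. The first integer thus takes $O(\epsilon^{-1}\log(n/\epsilon))$ values. Each later integer takes $O(1/\epsilon)$ values given its predecessor. The total number of cells is at most $\exp(C\epsilon^{-1/2}\log n)$.

Now let $v,v'$ share a cell and let $u\in P\cap K(v)$. Write $u=\lambda u_1$, where $\lambda\in[0,1]$ and $u_1$ is a convex combination of permutations of $v$. Define

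$$z=\lambda v'^c\ \text{ in case (a)},\qquad z=\lambda v'^c+(1-\epsilon)u^\circ\ \text{ in case (b)}.$$

In case (a), clearly $z\in K(v')$. In case (b), $(1-\epsilon)F_{u_1}\le(1-\epsilon)F_v\le F_{v'}$, so $v'^\circ$ majorizes $(1-\epsilon)u_1^\circ$. By Rado's theorem [MOA11], a vector majorized by $v'^\circ$ is a convex combination of its permutations. Again $z\in K(v')$.

In both cases,

$$z=(1-\epsilon)u+\epsilon u^c+e\qquad\text{with }\|e\|\le2\gamma=\epsilon/n.$$

Admissibility gives $u^c\in2P$ and $e\in\epsilon P$. Hence $z/(1+2\epsilon)\in P\cap K(v')$. Since $\|z-u\|\le2\epsilon$ and $\|z\|\le1$, this point is within $4\epsilon$ of $u$. ∎

For a symmetric loss, the dual objective is

$$D(v)=\langle y,v\rangle-G(v),\qquad G(v)=\frac a\eta\phi^\star\Big(\frac\eta av\Big).$$

The function $G$ is convex and permutation-invariant, with $G\ge G(0)=0$. Consequently,

$$G(z)\le G(v)\qquad\text{for all }z\in K(v). \tag{3.1}$$

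**Corollary 8.** *Let $\delta>0$.*

1. *The set $\mathcal M_1$ of unit vectors in $\mathcal M$ satisfies $H(\mathcal M_1,\delta)\le C\delta^{-1}\log n$.*
2. *Let $P$ be admissible, and let $V$ consist of the maximizers of $D$ over $P$ for all $\kappa$-smooth pairs. Then $H(V,\delta)\le C\sqrt\kappa\,\delta^{-1}\log n$.*

*Proof.* We may assume $\delta<2$. It suffices to show that each cell of Proposition 7 meets the set in diameter at most $\delta$.

(1) Take $\epsilon=\delta^2/36$, and let $t,t'\in\mathcal M_1$ share a cell. Proposition 7 with $P=B$ gives $z\in K(t')$ with $\langle t,z\rangle\ge1-4\epsilon>0$. Since $t$ and $t'$ are similarly ordered, the rearrangement inequality gives $\langle t,z\rangle\le\max\{0,\langle t,t'\rangle\}$. Hence $\|t-t'\|^2\le8\epsilon\le\delta^2$.

(2) Take $\epsilon=\delta^2/(36\kappa)$, and let $v,v'\in V$ share a cell. Label them so that $\langle y,v'\rangle\le\langle y,v\rangle$. Let $D$, $G$ and $\eta$ belong to the pair that gives $v'$. Choose $z\in P\cap K(v')$ with $\|z-v\|\le4\epsilon$.

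Since $\nabla\phi$ is $1$-Lipschitz, $G$ is $(\eta/a)$-strongly convex. Optimality of $v'$ and (3.1) give

$$\frac\eta{2a}\|z-v'\|^2\le D(v')-D(z)\le\langle y,v'-z\rangle\le\langle y,v-z\rangle\le4\epsilon\|y\|\le\frac{4\epsilon\kappa\eta}a.$$

Thus $\|v-v'\|\le\sqrt{8\kappa\epsilon}+4\epsilon\le\delta$. ∎

## 4 Proofs for M-Estimators

### 4.1 Proof of Theorem 3

**Part 1.** By Corollary 8 and (2.1), we can cover $\mathcal M_1$ by $e^{C\Lambda}$ balls of radius $\sqrt\Lambda/a$ centered in $\mathcal M_1$. By (2.2), each piece has width at most $C\Lambda/a$. Summing (2.4) over the pieces gives an absolute constant $C_1$ with

$$\mathbb P\big(\operatorname{iso}(x_j)\ge a-h\big)\le e^{-a^2/2+ah+C_1\Lambda}\qquad\text{for all }h\in\mathbb R. \tag{4.1}$$

Take $h=A\Lambda/a$ and sum over $j$.

**Part 2.** The same cover shows that the class of all order-preserving losses has $k(\mathfrak F)\le C\Lambda$. Apply Theorem 2 with $k=C\Lambda$. Since $T_0\subseteq\pm\mathcal M_1$, the set (2.6) is contained in $\mathcal I_A$ when $A\Lambda\ge33k$.

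**Part 3.** Put $b=a+(C_1+3)\Lambda/a$ and $\delta=\sqrt{2(b-a)/a}\asymp\sqrt\Lambda/a$. By (4.1), except with probability $e^{-\Lambda}$,

$$\max_j\operatorname{iso}(x_j)<b. \tag{4.2}$$

For a $\kappa$-smooth pair, let $\bar v$ be the unique maximizer of $D$ over $(a/b)B$. If $y_i\le y_l$ and $\bar v_i>\bar v_l$, then swapping these entries does not decrease $D$. Uniqueness therefore forces $\bar v\in\mathcal M$. So (4.2) gives $\|X^T\bar v\|_\infty<a$ for all pairs at once. By Lemma 1, we may disregard the pairs for which $\bar v$ is a global maximizer.

Fix $j$. Condition on a value of $X_{-j}$ for which $Q_j$ is admissible and $\operatorname{iso}(x_i)<b$ for all $i\ne j$. Let $V$ be the set of maximizers over $Q_j$ for the remaining pairs. Each $\bar v$ lies in $Q_j$, so Proposition 5 places $V$ within $\delta$ of $\mathcal M_1$.

Hence $V$ splits into $e^{C\Lambda}$ pieces, each within $2\delta$ of a single $t\in\mathcal M_1$. By Corollary 8(2) and (2.2), each piece has width at most

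$$C\kappa^{1/4}\sqrt{\delta\log n}\le C\kappa^{1/4}\Lambda/a.$$

Suppose $j\notin\mathcal I_A$ but $j\in S(f,\eta)$ for a remaining pair. By Lemma 1, the event in (2.5) occurs for one of the pieces, with $h=A\Lambda/a$. Summing over the pieces and over $j$ bounds the probability by

$$4n^2\exp(C\kappa^{1/4}\Lambda-A\Lambda).$$

This is at most $e^{-\Lambda}$ when $A/\kappa^{1/4}$ exceeds a large enough constant. It remains to add the probabilities that $\mathcal E$ or (4.2) fails.

**Part 4.** Changing the signs of $y$ and $\beta$, and reflecting $\rho$, preserves the class and the supports. After relabeling, we may thus assume that the positive entries of $y$ are $y_1>\dots>y_m$, with $m\ge(n-1)/2$. Put $s_i=i^{-1/2}$ and $q=\lceil\Lambda/\log n\rceil\le n^{1/3}$.

Consider the intervals $J_\nu=[2^{-\nu/q},2^{-(\nu-1)/q}]$, with $\nu$ an integer, that lie in $[m^{-1/2},m^{-1/4}]$. There are $d\asymp q\log n\asymp\Lambda$ of them. For $\omega\in\{0,1\}^d$, define

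$$\psi_\omega(s)=s+\sum_\nu\omega_\nu\operatorname{dist}(s,\mathbb R\setminus J_\nu).$$

This function is nondecreasing and $2$-Lipschitz, and $s\le\psi_\omega(s)\le2s$ for $s\ge0$. Let $z^\omega_i=\psi_\omega(s_i)$ for $i\le m$, and $z^\omega_i=0$ otherwise. Then $\|z^\omega\|\asymp\sqrt{\log n}$.

The interval $J_\nu$ has length of order $2^{-\nu/q}/q$. Its middle half contains on the order of $4^{\nu/q}/q$ points $s_i$; rounding is harmless because $4^{\nu/q}/q\ge\sqrt m/q$ is large. So flipping $\omega_\nu$ contributes at least $cq^{-3}$ to the squared distance, and different $\nu$ affect disjoint coordinates.

The Varshamov–Gilbert bound provides at least $e^{d/8}$ strings with pairwise Hamming distances at least $d/4$. Any two of the corresponding vectors satisfy $\|z-z'\|\ge c\sqrt{\log n}/q$.

This separation survives normalization. Let $t=z/\|z\|$, $t'=z'/\|z'\|$ and $\gamma=\|z'\|/\|z\|$. The vectors $z$ and $z'$ agree on the coordinates $i\le\sqrt m$, which carry a constant fraction of their norms. Hence $\|z'-\gamma z\|\ge c|1-\gamma|\,\|z\|$, and

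$$\|z'-z\|\le\|z'-\gamma z\|+|1-\gamma|\,\|z\|\le C\|z'-\gamma z\|=C\|z'\|\,\|t'-t\|.$$

Thus $\|t-t'\|\ge c/q$. Also $\|t+t'\|\ge\sqrt2$, since both vectors are nonnegative.

For each chosen $z$, pick $\tau>0$ so small that $r=y-\tau t$ satisfies $r_1>\dots>r_m>0$. Let $\rho'$ vanish on $(-\infty,0]$, equal $z_i/4$ at $r_i$ for $i\le m$, interpolate linearly, and stay constant beyond $r_1$. Its integral $\rho$ from $0$ is convex and nonnegative. With $\eta=a\|z\|/4$, the corresponding loss satisfies

$$\nabla f(\tau t)=-z/4=-(\eta/a)t.$$

Since $d\ge c\Lambda$ and $a^2/q^2\ge c\Lambda$, Proposition 6 gives $\mathbb E|\mathcal I|\ge n^{-3}e^{c\Lambda}$.

Finally, suppose $y_i=s_i$ for all $i$. As $\tau\to0$, the slopes of $\rho'$ tend to limits that are at most $1/2$. Moreover, $\eta\ge a\|y\|/4$. The pairs are therefore $4$-smooth for small $\tau$. ∎

### 4.2 Proof of Theorem 4

Let $\mathcal E'$ be the event that $\mathcal E$ holds, $\|\xi\|\le4\sqrt n$ and $\|y\|\le4\sigma R\sqrt n$. It has probability at least $1-4/p$, so its complement contributes at most $4$ to any expected size.

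Call $j$ *weak* if $|\beta^0_j|\le\sigma/n$. At most $n^2R^2$ features are not weak, so it suffices to count weak features on $\mathcal E'$.

For a weak $j$ and a fixed $s\in\mathbb R$, put

$$\gamma=s+\beta^0_j/\sigma,\qquad g_{j,s}=\frac{x_j-\gamma\xi}{\sqrt{1+\gamma^2}}.$$

We have $y+s\sigma x_j=\sum_{i\ne j}\beta^0_ix_i+\sigma(\gamma x_j+\xi)$. Therefore $g_{j,s}$ is a standard Gaussian vector independent of $(X_{-j},\,y+s\sigma x_j)$. On $\mathcal E'$,

$$\|x_j-g_{j,s}\|\le|\gamma|\,(\|x_j\|+\|\xi\|)\le8|s|\sqrt n+8/\sqrt n. \tag{4.3}$$

**Part 1.** Condition on a value of $(X_{-j},y)$ for which $Q_j$ is admissible. Let $V$ be the set in Corollary 8(2) for $P=Q_j$. On $\mathcal E'$, Lemma 1 and (4.3) show that $j\in\mathcal U_\kappa$ implies

$$\sup_{v\in V}|\langle g_{j,0},v\rangle|\ge a-8/\sqrt n.$$

Choose $\delta$ with $\delta^3=\sqrt\kappa\log n/a^2$. Then $V$ is covered by $e^{Ca^2\delta^2}$ balls of radius $\delta$. By (2.2), each piece has width at most $Ca\delta^2$. Since $a^2\delta^2\asymp\kappa^{1/3}\Lambda$ and $a\le\sqrt{2n}$, inequality (2.4) bounds the conditional probability by $\exp(-a^2/2+C\kappa^{1/3}\Lambda)$. Sum over $j$.

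**Part 2.** Put $\epsilon=\log n/(a\sqrt{Rn})$ and $h=\sqrt{\epsilon Rn}$. Choose one point $v_l$ from each of the $M$ nonempty cells of Proposition 7. By (2.1),

$$\log M+ah\le C(Rn)^{1/4}\Lambda^{3/4}. \tag{4.4}$$

For each $j$, each $l$ and each $s=\pm\sqrt{\epsilon R}$, let $\hat v_{j,l,s}$ be the least-norm solution of

$$\max\big\{\langle y+s\sigma x_j,v\rangle:\ v\in Q_j\cap K(v_l)\big\}.$$

This is a linear program of polynomial size. Indeed, $K(v_l)$ consists of the vectors $Wv_l$, where $W$ is entrywise nonnegative and all its row and column sums equal a common value in $[0,1]$. Define

$$\mathcal I=\Big\{j:\ \max_{l,s}|\langle x_j,\hat v_{j,l,s}\rangle|\ge a-48h\Big\}.$$

We first show that $\mathcal U_\infty\subseteq\mathcal I$ on $\mathcal E'$. Let $j\in S(f,\eta)$ for a symmetric $f$, and let $v$ maximize $D$ over $Q_j$. By Lemma 1, $|\langle x_j,v\rangle|\ge a$. Assume $\langle x_j,v\rangle\ge a$ and take $s>0$; the other case is the same with $s<0$.

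Let $l$ index the cell of $v$, and write $\hat v=\hat v_{j,l,s}$. By (3.1), $v$ maximizes $\langle y,\cdot\rangle$ over $Q_j\cap K(v)$. Apply Proposition 7 in both directions. It gives $z\in Q_j\cap K(v_l)$ with $\|z-v\|\le4\epsilon$, and

$$\langle y,\hat v\rangle\le\langle y,v\rangle+4\epsilon\|y\|\le\langle y,z\rangle+8\epsilon\|y\|.$$

Optimality of $\hat v$ gives $\langle y+s\sigma x_j,\hat v-z\rangle\ge0$. Therefore

$$\langle x_j,\hat v\rangle\ge\langle x_j,z\rangle-\frac{8\epsilon\|y\|}{s\sigma}\ge a-16\epsilon\sqrt n-32h\ge a-48h,$$

so $j\in\mathcal I$.

It remains to bound the size. If a weak $j$ belongs to $\mathcal I$ and $\mathcal E'$ holds, then (4.3) gives

$$|\langle g_{j,s},\hat v_{j,l,s}\rangle|\ge a-56h-8/\sqrt n$$

for some $l$ and $s$. The vector $\hat v_{j,l,s}$ lies in $B$ and is a function of $(X_{-j},\,y+s\sigma x_j)$. It is thus independent of $g_{j,s}$. By (2.4) and a union bound, the expected number of such $j$ is at most $Cn^2Me^{56ah}$. Together with (4.4), this proves the theorem. ∎

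## 5 Discussions

### 5.1 Future Directions

The main remaining question is whether $\mathbb E|\mathcal U_\infty|\le e^{O(\Lambda)}$ for bounded $R$. The proof of Corollary 8(2) uses strong concavity of the dual objective, which non-smooth losses lack. Correlated designs are a second direction, since our arguments rely on each column being independent of the others.

### 5.2 Connections

$\diamond$ *Persistent reductions*, and the questions of their size and scope, are due to Jalali [Jal20]. That work treats general polyhedral gauges and deterministic data, under a geometric condition and a bound on $\eta$. We know of no earlier matching bounds on the size of such reductions.

$\diamond$ *Sure screening* [FL08, FS10], including its rank-based [LPZZ12] and loss-based [Han19] forms, aims to retain the true variables of a statistical model. Our target is the exact support of the estimator, including the noise variables it selects.

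$\diamond$ *Safe screening* [EVR12, XWR17] gives deterministic certificates for a specified loss by enclosing its dual solution. The cap in Proposition 5 has the form of the dome regions used there. Lemma 2 is a quantitative version of the known inradius bound for Gaussian polytopes [Glu89, Woj10]. Lemma 1 is the standard leave-one-out principle behind sampling lemmas in geometric optimization [GW01].

$\diamond$ *Universal coding* is governed by the same balance between entropy and squared radius that defines $k(\mathfrak F)$ [HO97, YB99]. Mourtada [Mou23] characterizes Gaussian redundancy through covering numbers, and Gaussian regret through covering numbers and local widths. Our individual and simultaneous bounds have these two forms, respectively.

$\diamond$ *Simultaneous approximation* through approximate majorization goes back to Goel and Meyerson [GM06]. The works [CS19, GMS23] give families of $n^{O(1/\epsilon)}$ solutions that contain a $(1+\epsilon)$-approximation for every symmetric monotone norm. Proposition 7 follows this idea, with Bronshtein's theorem supplying the exponent $\epsilon^{-1/2}$.
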